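# On a Short Proof for Tracking Portfolios with Certainty Equivalents: One Iteration at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock, Magdalou, Briys and Nielsen (2011) lower bounded the certainty equivalents of an on-line algorithm that tracks a drifting portfolio in the mean-divergence model. Their proof follows a relative entropy potential across iterations. In this paper, we obtain their bound from one Taylor expansion and the fact that an average lies between a minimum and a maximum. The resulting inequality is stronger: it holds at each iteration, for any update rule, and has no penalty term for the drift, the learning rate or the dimension. The original statement involves a curvature constant that is defined only in words. We make it explicit, and show by exact examples that the other natural readings make the statement false.

## 1. Introduction

In Mark Twain's *A Connecticut Yankee in King Arthur's Court*, the hero is credited with an eclipse that would have come whatever he did. We show that a guarantee credited to an on-line portfolio algorithm is of the same kind: once its hypothesis is met, it holds however the portfolios were chosen.

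The trade-off between return and risk of Markowitz (1952) was brought to on-line learning by Even-Dar et al. (2006) and Warmuth & Kuzmin (2006). Nock et al. (2011) extended the Markowitz model to exponential families, and analyzed a relative of the exponentiated gradient algorithm (Kivinen & Warmuth, 1997). Their main result, Theorem 2, compares the certainty equivalents of this algorithm to those of a drifting reference.

The only proof of this theorem that we know of is the original one. It uses the standard potential method for tracking bounds (Herbster & Warmuth, 2001; Zinkevich, 2003; Hall & Willett, 2013). First, the change in Kullback-Leibler divergence to the reference is split in two. Second, one part is bounded through two lemmata proved in a supplement, and the other through Hölder's inequality. Last, the sum is telescoped and its boundary terms are estimated.

In this paper, we dispense with the potential and compare the two certainty equivalents directly. The closest earlier step is Lemma 4 of Nock et al. (2011), a single-iteration inequality with a linear term that they control through the potential. Our observation is that their bound already pays for this term in full, at every iteration. We use none of their lemmata. The idea of offsetting the returns by a Taylor-Lagrange remainder is theirs, as it underlies their choice of the risk aversion parameter.

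Section 2 recalls the model and Section 3 contains the whole proof. Section 4, on which the proof does not depend, gives examples about the curvature constant and tightness. Section 5 concludes.

**Notations** Bold letters denote vectors and matrices, and $\mathbb P$ is the probability simplex on $d\ge2$ assets. The vector $\mathbf 1$ has all coordinates equal to one, and $\mathbf 1_i$ is the $i$-th basis vector.

## 2. The mean-divergence model

The model is that of Nock et al. (2011). Returns $\boldsymbol w$ have density $\exp(\boldsymbol w^\top\boldsymbol\theta-\psi(\boldsymbol\theta))\,b(\boldsymbol w)$. The function $\psi$ is strictly convex and smooth on an open convex domain, which is assumed to contain all points at which we evaluate it. Its Bregman divergence is

$$D_\psi(\boldsymbol x\|\boldsymbol y)\doteq\psi(\boldsymbol x)-\psi(\boldsymbol y)-(\boldsymbol x-\boldsymbol y)^\top\nabla_\psi(\boldsymbol y).\tag{1}$$

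An investor holds $\boldsymbol\alpha\in\mathbb P$ and has utility $-\exp(-ax)$, with risk aversion $a>0$. Since $\mathrm E[\exp(-a\boldsymbol w^\top\boldsymbol\alpha)]=\exp(\psi(\boldsymbol\theta-a\boldsymbol\alpha)-\psi(\boldsymbol\theta))$, the sure return of equal utility, or *certainty equivalent*, is

$$\mathrm C_\psi(\boldsymbol\alpha;\boldsymbol\theta)=\frac1a\big(\psi(\boldsymbol\theta)-\psi(\boldsymbol\theta-a\boldsymbol\alpha)\big).\tag{2}$$

The expected return $\boldsymbol\alpha^\top\nabla_\psi(\boldsymbol\theta)$ exceeds it by the *risk premium* $\mathrm P_\psi(\boldsymbol\alpha;\boldsymbol\theta)=\frac1aD_\psi(\boldsymbol\theta-a\boldsymbol\alpha\|\boldsymbol\theta)$, whose gradient in $\boldsymbol\alpha$ is

$$\nabla_{\mathrm P}(\boldsymbol\alpha;\boldsymbol\theta)=\nabla_\psi(\boldsymbol\theta)-\nabla_\psi(\boldsymbol\theta-a\boldsymbol\alpha).\tag{3}$$

Finally, the Taylor-Lagrange formula gives a point $\boldsymbol\xi$ on the segment from $\boldsymbol x$ to $\boldsymbol y$ such that

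$$D_\psi(\boldsymbol x\|\boldsymbol y)=(\boldsymbol x-\boldsymbol y)^\top\mathbf H\,(\boldsymbol x-\boldsymbol y),\qquad\mathbf H=\tfrac12\nabla^2\psi(\boldsymbol\xi).\tag{4}$$

We say that $\mathbf H$ *fits* this divergence.

## 3. Tracking portfolios

At iteration $t$, the market has parameter $\boldsymbol\theta_t$, the investor holds $\boldsymbol\alpha_t\in\mathbb P$, and the reference is $\boldsymbol r_t\in\mathbb P$. Algorithm $\mathcal{OMD}_{\mathrm{KL},\psi}$ has a learning rate $\eta>0$, starts at $\boldsymbol\alpha_0=\mathbf 1/d$, and sets

$$\alpha_{t+1,i}\ \propto\ \alpha_{t,i}\exp\big(-\eta\,\mathbf 1_i^\top\nabla_{\mathrm P}(\boldsymbol\alpha_t;\boldsymbol\theta_t)\big).\tag{5}$$

For any sequence of portfolios, let $\mathbb T\doteq\{0\le t<T:\boldsymbol\alpha_t\ne\boldsymbol r_t\}$ and

$$\varsigma\doteq\max_t\max_{i\ne j}\,(\mathbf 1_i-\mathbf 1_j)^\top\nabla_{\mathrm P}(\boldsymbol\alpha_t;\boldsymbol\theta_t),\qquad\nu\doteq\max_t\|\nabla_\psi(\boldsymbol\theta_t)\|_\infty,\qquad\underline\alpha\doteq\min_{t,i}\alpha_{t,i}.$$

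The Bregman divergence generated by the premium $\mathrm P_\psi(\cdot\,;\boldsymbol\theta_t)$ between $\boldsymbol r_t$ and $\boldsymbol\alpha_t$ is $\Delta_t/a$, where

$$\Delta_t\doteq D_\psi(\boldsymbol\theta_t-a\boldsymbol r_t\,\|\,\boldsymbol\theta_t-a\boldsymbol\alpha_t).$$

Let $\lambda>0$ be the smallest eigenvalue, over the iterations, of the matrices that fit $\Delta_t$. By (4),

$$\Delta_t\ \ge\ \lambda a^2\|\boldsymbol\alpha_t-\boldsymbol r_t\|_2^2.\tag{6}$$

Only (6) is used, so a minimum taken over a larger region serves equally well. Nock et al. (2011) describe $\lambda$ as the least eigenvalue of the Hessian fitting a Taylor-Lagrange expansion of the premium's Bregman divergence. They do not write the expansion, so its endpoints and its factor $\frac12$ are left implicit. Section 4 justifies our reading on both points.

**Theorem 1** *Let $\boldsymbol\alpha_t,\boldsymbol r_t\in\mathbb P$ be any sequences, and let $\upsilon\in\mathbb R$ satisfy $a\lambda\|\boldsymbol\alpha_t-\boldsymbol r_t\|_2^2\ge\upsilon+2\nu$ for all $t\in\mathbb T$. Then*

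$$\mathrm C_\psi(\boldsymbol\alpha_t;\boldsymbol\theta_t)-\mathrm C_\psi(\boldsymbol r_t;\boldsymbol\theta_t)\ \ge\ \upsilon-\varsigma,\qquad\forall t\in\mathbb T.\tag{7}$$

**Proof:** Let $\boldsymbol u\doteq\nabla_\psi(\boldsymbol\theta_t-a\boldsymbol\alpha_t)$. By (3), $\boldsymbol u=\nabla_\psi(\boldsymbol\theta_t)-\nabla_{\mathrm P}(\boldsymbol\alpha_t;\boldsymbol\theta_t)$, so any two coordinates of $\boldsymbol u$ differ by at most $2\nu+\varsigma$. The same then holds for the two averages $\boldsymbol\alpha_t^\top\boldsymbol u$ and $\boldsymbol r_t^\top\boldsymbol u$. Using (2), (1) and (6) in turn,

$$\begin{aligned}
\mathrm C_\psi(\boldsymbol\alpha_t;\boldsymbol\theta_t)-\mathrm C_\psi(\boldsymbol r_t;\boldsymbol\theta_t)
&=\frac1a\big(\psi(\boldsymbol\theta_t-a\boldsymbol r_t)-\psi(\boldsymbol\theta_t-a\boldsymbol\alpha_t)\big)\\
&=\frac{\Delta_t}{a}+(\boldsymbol\alpha_t-\boldsymbol r_t)^\top\boldsymbol u\\
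&\ge(\upsilon+2\nu)-(2\nu+\varsigma)\ =\ \upsilon-\varsigma.\qquad\square
\end{aligned}$$

**Theorem 2** (Nock et al., 2011, Theorem 2) *Let $\upsilon>0$ and*

$$a=\frac{\upsilon+2\nu}{\lambda\min_{t\in\mathbb T}\|\boldsymbol\alpha_t-\boldsymbol r_t\|_2^2}.\tag{8}$$

*For all $\eta>0$, $T>0$ and $p,q\ge1$ with $1/p+1/q=1$, the portfolios of $\mathcal{OMD}_{\mathrm{KL},\psi}$ satisfy*

$$\begin{aligned}
\sum_{t=0}^{T-1}\mathrm C_\psi(\boldsymbol\alpha_t;\boldsymbol\theta_t)\ \ge\ &\sum_{t=0}^{T-1}\mathrm C_\psi(\boldsymbol r_t;\boldsymbol\theta_t)+|\mathbb T|\upsilon-T\varsigma\\
&-d^{1/q}\ln\Big(\frac1{\underline\alpha}\Big)\sum_{t=0}^{T-1}\|\boldsymbol r_{t+1}-\boldsymbol r_t\|_p-\frac{1-\underline\alpha}{\eta}\ln\frac1{\underline\alpha(1-\underline\alpha)}-\ln d.
\end{aligned}\tag{9}$$

**Proof:** By (8), Theorem 1 applies. Outside $\mathbb T$ the two portfolios coincide, so

$$\sum_{t=0}^{T-1}\mathrm C_\psi(\boldsymbol\alpha_t;\boldsymbol\theta_t)\ \ge\ \sum_{t=0}^{T-1}\mathrm C_\psi(\boldsymbol r_t;\boldsymbol\theta_t)+|\mathbb T|(\upsilon-\varsigma).\tag{10}$$

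Swapping $i$ and $j$ shows that $\varsigma\ge0$, hence $|\mathbb T|\varsigma\le T\varsigma$. The three terms subtracted on the second line of (9) are nonnegative, because $0<\underline\alpha\le1/d<1$. $\square$

**Comments on Theorems 1 and 2** The update (5) was used only to ensure $\underline\alpha>0$. Inequality (10) therefore covers every algorithm $\mathcal{OMD}_{\phi,\psi}$ of Nock et al. (2011), and not just $\phi=\mathrm{KL}$. The algorithm matters only through the constants and through whether (8) holds. Note that (8) is a condition on the whole run, since its right-hand side depends on $a$.

Rearranging inequalities (21) and (22) of the original proof puts a factor $1/\eta$ on the drift term and on $\ln d$. This factor is absent from the original statement, which is (9). Since (10) contains neither term, it implies both versions for every $\eta>0$.

## 4. Examples

We solve two markets exactly. The first settles how $\lambda$ is to be read, and the second shows that Theorem 1 is tight.

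**Two fair coins:** Take $d=2$ and independent returns in $\{-1,1\}$, so that $\psi(\boldsymbol\theta)=\ln\cosh\theta_1+\ln\cosh\theta_2$. Let $\boldsymbol\theta_t=\mathbf 0$ and $\boldsymbol r_t=\mathbf 1_1$ for all $t$. On this market, any definition of $\lambda$ that makes Theorem 2 true must give (6).

**Lemma 1** *Let $a,\eta,\lambda$ be any positive numbers and $\upsilon=a\lambda/2$. Then (8) holds, and (9) holds for all $T$ iff (6) holds.*

**Proof:** At the uniform portfolio, $\nabla_{\mathrm P}=\tanh(a/2)\mathbf 1$. Hence $\boldsymbol\alpha_t=\mathbf 1/2$ for all $t$, and $\varsigma=0$. We also have $\nu=0$ and $\|\boldsymbol\alpha_t-\boldsymbol r_t\|_2^2=1/2$, which gives (8). The vector $\boldsymbol u$ in the proof of Theorem 1 is a multiple of $\mathbf 1$, so the certainty equivalents differ by exactly $\Delta_t/a$, where

$$\Delta_t=\Delta\doteq\ln\cosh a-2\ln\cosh(a/2)=\ln\big(1+\tanh^2(a/2)\big).$$

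Thus (9) reads $T\Delta/a\ge Ta\lambda/2-(1+1/\eta)\ln2$. This holds for all $T$ iff $\Delta\ge\lambda a^2/2$, which is (6). $\square$

**Lemma 2** *Theorem 2 becomes false if $\lambda$ is computed either (i) from the Hessian without the factor $\frac12$, or (ii) from the matrices that fit $D_\psi(\boldsymbol\theta_t-a\boldsymbol\alpha_t\|\boldsymbol\theta_t)$, or $D_\psi(\boldsymbol\theta_t-a\boldsymbol r_t\|\boldsymbol\theta_t)$, or both.*

**Proof:** By Lemma 1, it is enough to get $\lambda a^2/2>\Delta$.

(i) Take $a=1/2$. Every segment involved lies in $[-a,0]^2$, where the eigenvalues of $\nabla^2\psi$ are at least $1/\cosh^2(1/2)>1/2$. So $\lambda a^2/2>a^2/4\ge\tanh^2(a/2)\ge\Delta$.

(ii) Take $a=3$. The first divergence is fitted by $\mathrm{diag}(h,h)$, with $ha^2/2=2\ln\cosh(3/2)$. The second is fitted by $\mathrm{diag}(h',1/2)$, with $h'\le1/2$ and $h'a^2/2=\frac12\ln\cosh3$. Since $\cosh(3/2)>\sqrt2$ and $\cosh3>4$, both values exceed $\ln2>\Delta$. $\square$

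Reading (i) has a correct counterpart. If (8) is imposed with the unhalved eigenvalue $2\lambda$ in place of $\lambda$, then

$$a\lambda\min_{t\in\mathbb T}\|\boldsymbol\alpha_t-\boldsymbol r_t\|_2^2=(\upsilon/2-\nu)+2\nu.$$

Theorem 1 then gives (10), and hence (9), with $\upsilon/2-\nu$ in place of $\upsilon$.

**A Gaussian market:** Take $\psi(\boldsymbol\theta)=\frac12\|\boldsymbol\theta\|_2^2$, so that $\lambda=1/2$. Let $\boldsymbol\theta_t=(\nu,-\nu,\dots,-\nu)$ and $\boldsymbol r_t=\mathbf 1_1$. Here $\nabla_{\mathrm P}(\boldsymbol\alpha;\boldsymbol\theta)=a\boldsymbol\alpha$, so $\boldsymbol\alpha_t$ stays uniform and $\varsigma=0$. Under (8), we have $\Delta_t/a=\upsilon+2\nu$ and $(\boldsymbol\alpha_t-\boldsymbol r_t)^\top\boldsymbol u=-2\nu+2\nu/d$. Therefore

$$\mathrm C_\psi(\boldsymbol\alpha_t;\boldsymbol\theta_t)-\mathrm C_\psi(\boldsymbol r_t;\boldsymbol\theta_t)=\upsilon+2\nu/d.$$

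So (7) and (10) are equalities when $\nu=0$, and are tight for every $\nu$ as $d\to\infty$. Under reading (i), the same difference is $\upsilon/2-\nu+2\nu/d$. Letting $T$ and then $d$ grow shows that $\upsilon/2-\nu$ is the best replacement for $\upsilon$ in (9) that depends only on $\upsilon$ and $\nu$.

## 5. Conclusion

The tracking bound of the mean-divergence model is a sum of single-iteration inequalities. The choice of $a$ makes the curvature term worth at least $\upsilon+2\nu$, while the linear term costs at most $2\nu+\varsigma$. This leaves the experiments of Nock et al. (2011) untouched. It suggests that a theoretical account of them will need a bound that does not charge $\varsigma$ at every iteration.
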